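# Residues show that irreducible shallow tanh networks are a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bioli, Gonnella, Marcati and Pichi recently proved that the irreducible shallow tanh networks of a given size form a smooth embedded submanifold of $W^{\ell,p}(\Omega,\mathbb R^{d'})$, for all $\ell\in\mathbb N$, all $p\in[1,\infty]$ and all nonempty bounded open sets $\Omega$. We give a short, self-contained proof of this theorem. The difficulty is to exclude that networks with diverging parameters approach an irreducible network of the same size. The original proof does so by describing the form of an arbitrary limit of networks. We follow only one quantity per neuron, its residue, and recover it by a contour integral.

**Keywords.** Neural networks, embedded submanifolds, inverse stability, residues, exponential sums.

**MSC 2020.** 58D15 (primary); 68T07, 41A30, 46E35 (secondary).

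## 1. Introduction and main result

The functions computed by a fixed network architecture are often called a neuromanifold. For shallow tanh networks without redundant neurons, Bioli, Gonnella, Marcati and Pichi [2] justified the name by proving that these functions form an embedded submanifold of every Sobolev space $W^{\ell,p}$ on a bounded open set. Most of their work goes into showing that parameters cannot escape to infinity while the networks converge to such a function. This note gives a simpler proof, based on three observations.

1. In one variable, the neuron $a\tanh(\alpha z+\beta)$ has the same residue $a/\alpha$ at all its poles. When neurons collide, a contour integral simply adds their residues, however large the amplitudes are.
2. Neurons with diverging weights obstruct the passage from a real interval to a complex contour. After clearing denominators, their effect is removed by a differential operator that tends to the identity.
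3. A pole of a neuron closest to the real axis can be shared only with steeper neurons, so the residues can be separated one at a time.

Each of the $n$ neurons of an irreducible limit has a nonzero residue, and must therefore attract one of the $n$ approximating neurons. None is left to diverge.

### 1.1. Main result

Fix positive integers $d,d',n$ and a nonempty bounded open set $\Omega\subset\mathbb R^d$. We identify a real affine function $\varphi(x)=w^\top x+b$ with $(w,b)\in\mathbb R^{d+1}$.

**Definition 1.1.** Let $N=nd+n+nd'+d'$. A parameter $\theta=((\varphi_j,a_j)_{j=1}^n,s)\in\mathbb R^N$ consists of affine functions $\varphi_j(x)=w_j^\top x+b_j$ and vectors $a_j,s\in\mathbb R^{d'}$. Its *network* is
$$
u_\theta=s+\sum_{j=1}^n a_j\tanh\varphi_j .
$$

**Definition 1.2** ([10]). The parameter $\theta$ is *irreducible* if every $\varphi_j$ is nonconstant, every $a_j$ is nonzero, and $\varphi_j\ne\pm\varphi_k$ whenever $j\neq k$. Such parameters form an open set $\Theta\subset\mathbb R^N$.

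**Theorem 1.3** (Manifold structure; [2, Theorem 1.5]). *For all $\ell\in\mathbb N$ and $p\in[1,\infty]$, the set $\mathcal M=\{u_\theta:\theta\in\Theta\}$ is an $N$-dimensional smooth embedded submanifold of $V=W^{\ell,p}(\Omega,\mathbb R^{d'})$.*

Explicitly, each point of $\mathcal M$ has an open neighborhood $O\subset V$ and a $C^\infty$ diffeomorphism $\Phi$ from $O$ onto an open subset of $\mathbb R^N\times K$, with $K$ a Banach space, such that
$$
\Phi(O\cap\mathcal M)=\Phi(O)\cap(\mathbb R^N\times\{0\}).
$$

Let $G$ be the finite group of linear isometries of $\mathbb R^N$ generated by the permutations of the neurons and the sign changes $(\varphi_j,a_j)\mapsto(-\varphi_j,-a_j)$. Then $u_{g\theta}=u_\theta$ for $g\in G$. The heart of the proof is the following statement.

**Theorem 1.4** (Convergence of the parameters). *Let $\theta\in\Theta$ and $\theta_m\in\mathbb R^N$. If $u_{\theta_m}\to u_\theta$ in $L^1(\Omega,\mathbb R^{d'})$, then $\min_{g\in G}\|g\theta_m-\theta\|\to0$.*

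**Remark 1.5.** Since $\Omega$ is bounded, convergence in $L^p$ or in $V$ implies convergence in $L^1$. Theorem 1.4 therefore contains the boundedness theorem [2, Theorem 1.6]. Applied to a constant sequence, it also shows that $u_\theta$ determines $\theta\in\Theta$ up to $G$, so identifiability needs no separate proof.

### 1.2. Related work and context

To our knowledge, [2] contains the only earlier proof of Theorem 1.3. Theorem 1.4 also follows from the results there. That proof expands clusters of colliding neurons by divided differences, and treats degenerate neurons with a compactness theorem for exponential sums quoted from [3]. It then bounds the expansion coefficients by a renormalization argument. This rests on the linear independence of polynomial multiples of exponentials and of all derivatives of tanh, proved by constructing infinitely many unshared poles. An identifiability lemma and the quotient manifold $\Theta/G$ complete the argument.

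None of these steps is needed here. We use only textbook results: the residue theorem, Hurwitz's theorem, Fubini's theorem, the Hahn–Banach theorem and the inverse function theorem in $\mathbb R^N$. We do keep several ideas from [2]:

- the plan of combining an injective differential with inverse stability;
- shrinking the domain to avoid the jumps of divergent neurons, and multiplying by their common denominator;
- restricting to generic lines;
- the final count of neurons.

The new step is Proposition 3.3, which replaces the description of the limit by a computation of residues.

Identifiability of shallow tanh networks is due to Sussmann [10], and injectivity of the differential essentially to Fukumizu [5]. Complex poles are a standard tool for such exact identities [4, 11], and the use of the singularity closest to the real axis appears in Albertini, Sontag and Maillot [1]. Grohs and Trödler [6] recently used poles to prove full rank for deep tanh networks. Their stability estimates concern compact sets of parameters, whereas compactness is the issue in Theorem 1.4. Without an assumption on the limit, inverse stability fails [8].

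Lemma 3.2 belongs to the classical compactness theory of exponential sums of Schmidt [9] and Kammler [7], where bounded and unbounded exponents are likewise separated; see also [3, Chapter VI]. We claim no novelty for it, but we prove it in full.

### 1.3. Structure of the paper

Section 2 contains two facts about affine functions. Section 3 proves Theorem 1.4, starting with one input variable. Section 4 deduces Theorem 1.3.

### 1.4. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for Euclidean norms, and $\mathrm i$ for the imaginary unit. Affine functions always have real coefficients. An affine function $\psi$ of one variable is extended to $\mathbb C$, and $\psi'$ is its slope. Empty sums are $0$ and empty products are $1$.

For an open interval $J$, we say that $Z_m\to0$ in $\mathcal D'(J)$ if $\int_J Z_m\eta\to0$ for every $\eta\in C_c^\infty(J)$. This follows from convergence to zero in $L^1(J)$ or locally uniformly. It is preserved by differentiation, as one sees by integrating by parts.

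## 2. Separating neurons by poles and lines

Let $\psi$ be a nonconstant affine function of one variable. The poles of $\tanh\psi$ are the zeros of $\cosh\psi$, that is, the points where $\psi$ is an odd multiple of $\mathrm i\pi/2$. These zeros are simple, and $\tanh\psi$ has residue $1/\psi'$ at each of them. We single out the pole $\zeta_\psi$ defined by
$$
\psi(\zeta_\psi)=\mathrm i\pi/2 .
$$

**Lemma 2.1.** *Let $\chi$ be an affine function of one variable.*

*(i) If $\chi(\zeta_\psi)=0$, then $\chi=0$.*

*(ii) We have $\cosh\chi(\zeta_\psi)=0$ if and only if $\chi=k\psi$ for an odd integer $k$. In that case $\chi=\pm\psi$ or $|\chi'|>|\psi'|$.*

*Proof.* Part (i) holds because $\chi$ has real coefficients and $\zeta_\psi\notin\mathbb R$. For (ii), note that $\cosh\chi(\zeta_\psi)=0$ means $(\chi-k\psi)(\zeta_\psi)=0$ for some odd $k$, and apply (i). ∎

**Lemma 2.2.** *Let $F$ be a finite set of affine functions on $\mathbb R^d$. There is a unit vector $v$ such that, on every line parallel to $v$, nonconstant members of $F$ remain nonconstant and distinct members remain distinct.*

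*Proof.* Consider the gradients of the members of $F$ and of their pairwise differences. Choose $v$ orthogonal to none of the nonzero ones, which excludes only finitely many hyperplanes. A nonzero difference with zero gradient is a nonzero constant, and it remains nonzero on every line. ∎

## 3. Proof of the convergence theorem

### 3.1. The one-dimensional case

We study networks that tend to zero on an interval. They need not tend to zero elsewhere in $\mathbb C$. For example, $e^m(\tanh(mt)-1)\to0$ uniformly on $(1,2)$, while the poles become dense in the imaginary axis and have residues $e^m/m$. The next lemma identifies a part of the convergence that does extend to the plane.

**Definition 3.1.** An *admissible sequence* is a sequence of expressions
$$
Z_m(z)=\sum_{l=1}^L c_{l,m}e^{\lambda_{l,m}z},\qquad c_{l,m},\lambda_{l,m}\in\mathbb R,
$$
where $L$ is fixed and each exponent $\lambda_{l,m}$ has a limit in $[-\infty,+\infty]$ as $m\to\infty$. The $l$-th term is *slow* if this limit is finite, and *fast* otherwise. The sum of the slow terms is denoted by $Z_m^\flat$. Exponents may coincide, and the coefficients are unrestricted.

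**Lemma 3.2.** *Let $J$ be a nonempty open interval. If $(Z_m)$ is admissible and $Z_m\to0$ in $\mathcal D'(J)$, then $Z_m^\flat\to0$ locally uniformly on $\mathbb C$.*

*Proof.* We use induction on the number of slow terms. If there are none, then $Z_m^\flat=0$.

Otherwise, let $\lambda_m\to\lambda\in\mathbb R$ be the exponent of a slow term. The sequence $Y_m=Z_m'-\lambda_mZ_m$ is admissible with one slow term fewer, and it tends to zero in $\mathcal D'(J)$. By induction, $Y_m^\flat=(Z_m^\flat)'-\lambda_mZ_m^\flat\to0$ locally uniformly on $\mathbb C$. With $c_m=Z_m^\flat(0)$, it follows that
$$
Z_m^\flat(z)-c_me^{\lambda_mz}=\int_0^z e^{\lambda_m(z-\xi)}\,Y_m^\flat(\xi)\,d\xi\longrightarrow0
\tag{1}
$$
locally uniformly on $\mathbb C$. It remains to show that $c_m\to0$.

By (1) and the hypothesis,
$$
c_me^{\lambda_mt}+(Z_m-Z_m^\flat)(t)\longrightarrow0\quad\text{in }\mathcal D'(J).
\tag{2}
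$$
For large $m$, put
$$
q_m(X)=\prod_{l\text{ fast}}\Bigl(1-\frac{X}{\lambda_{l,m}}\Bigr).
$$
These polynomials have fixed degree and tend to $1$ coefficientwise. Hence applying $q_m(d/dt)$ to (2) preserves the convergence. This operator annihilates every fast term, so
$$
c_m\,q_m(\lambda_m)\,e^{\lambda_mt}\longrightarrow0\quad\text{in }\mathcal D'(J).
$$
Test against a nonzero $\eta\ge0$. Since $q_m(\lambda_m)\int_J e^{\lambda_mt}\eta\,dt\to\int_J e^{\lambda t}\eta\,dt>0$, we obtain $c_m\to0$. ∎

**Proposition 3.3** (Cancellation of residues). *Let $J$ be a nonempty bounded open interval, and let $C,E$ be disjoint finite sets. Let $\psi_{j,m}$ be affine functions of one variable such that*

- *for $j\in C$, $\psi_{j,m}$ converges to an affine function $\psi_j$;*
- *for $j\in E$, $\psi_{j,m}\to+\infty$ uniformly on $J$.*

*Suppose that $s_m,a_{j,m}\in\mathbb R^{d'}$ satisfy*
$$
f_m:=s_m+\sum_{j\in C\cup E}a_{j,m}\tanh\psi_{j,m}\longrightarrow0\quad\text{in }L^1(J,\mathbb R^{d'}).
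$$
*Then, for every nonconstant affine function $\psi$,*
$$
r_m(\psi):=\sum_{j\in C:\ \psi_j=\pm\psi}\frac{a_{j,m}}{\psi_{j,m}'}\longrightarrow0 .
$$

The denominators tend to $\pm\psi'\neq0$, so $r_m(\psi)$ is defined for large $m$.

*Proof.* Working coordinatewise, we assume $d'=1$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that $\sum_{j\in S}\psi_{j,m}'$ has a limit in $[-\infty,+\infty]$ for each $S\subset E$.

*Step 1: passing to the complex plane.* Put
$$
A_m=\prod_{j\in C}\cosh\psi_{j,m},\qquad B_m=\prod_{j\in E}\bigl(1+e^{-2\psi_{j,m}}\bigr),
$$
and define $P_m$ and $Q_m$ by
$$
\frac{P_m}{A_m}=s_m+\sum_{j\in C}a_{j,m}\tanh\psi_{j,m},\qquad
\frac{Q_m}{B_m}=\sum_{j\in E}a_{j,m}\tanh\psi_{j,m}.
$$
Use $\tanh y=\sinh y/\cosh y=(1-e^{-2y})/(1+e^{-2y})$ and multiply out. This shows that all four sequences are admissible. The exponents of $B_m$ and $Q_m$ are $-2\sum_{j\in S}\psi_{j,m}'$ with $S\subset E$. Those of $A_m$ and $P_m$ are the signed sums $\sum_{j\in C}\pm\psi_{j,m}'$, so all terms of $A_m$ and $P_m$ are slow.

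We have $B_m\to1$ uniformly on $J$, and $A_m\to A:=\prod_{j\in C}\cosh\psi_j$ locally uniformly on $\mathbb C$. Hence both
$$
B_m-1\qquad\text{and}\qquad P_mB_m+A_mQ_m=A_mB_mf_m
$$
tend to zero in $L^1(J)$. Multiplication by a slow term keeps slow terms slow and fast terms fast. Thus both sequences are admissible, and Lemma 3.2 gives
$$
B_m^\flat\to1,\qquad P_mB_m^\flat+A_mQ_m^\flat\to0\qquad\text{locally uniformly on }\mathbb C.
\tag{3}
$$

*Step 2: integrating around a pole.* Fix a nonconstant affine function $\psi$. The zeros of $A$ are isolated, so there is a closed disc $\Delta$ centered at $\zeta_\psi$ such that $A$ has no zero in $\Delta\setminus\{\zeta_\psi\}$. For large $m$, the functions $|A_mB_m^\flat|$ have a common positive lower bound on $\partial\Delta$. Dividing the second limit in (3) by $A_mB_m^\flat$, we get
$$
\frac{P_m}{A_m}+\frac{Q_m^\flat}{B_m^\flat}\longrightarrow0\quad\text{uniformly on }\partial\Delta.
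$$
Since $B_m^\flat\to1$, the second fraction is holomorphic near $\Delta$ for large $m$. Its integral over $\partial\Delta$ vanishes, and so does that of the constant $s_m$. Therefore
$$
\sum_{j\in C}\frac{a_{j,m}}{2\pi\mathrm i}\oint_{\partial\Delta}\tanh\psi_{j,m}(z)\,dz\longrightarrow0.
\tag{4}
$$

By Lemma 2.1(ii), $\cosh\psi_j$ has exactly one zero in $\Delta$, simple and at the center, if $\psi_j$ is an odd multiple of $\psi$. Otherwise it has none. By Hurwitz's theorem, $\cosh\psi_{j,m}$ has the same number of zeros in $\Delta$ for large $m$, and none on $\partial\Delta$. The $j$-th term of (4) is thus $a_{j,m}/\psi_{j,m}'$ in the first case and $0$ in the second. So (4) reads
$$
r_m(\psi)+r_m(3\psi)+r_m(5\psi)+\cdots\longrightarrow0,
\tag{5}
$$
where only a fixed finite number of the sums $r_m(k\psi)$ are nonempty.

*Step 3: separating the residues.* The conclusion can fail only if $\psi$ is one of the finitely many functions $\pm\psi_j$. If it fails at all, choose a $\psi$ for which it fails with $|\psi'|$ maximal. Then $r_m(k\psi)\to0$ for $k=3,5,\dots$, and (5) gives $r_m(\psi)\to0$, a contradiction. ∎

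### 3.2. From one to several input dimensions

A single line suffices, provided that it is chosen after the limits of the neurons are known.

*Proof of Theorem 1.4.* Write $\theta=((\varphi_k,a_k)_k,s)$ and $\theta_m=((\varphi_{j,m},a_{j,m})_j,s_m)$, and let $w_k$ and $w_{j,m}$ be the gradients of $\varphi_k$ and $\varphi_{j,m}$. As before, we may pass to subsequences. We may also replace $\theta_m$ by $g\theta_m$ with $g\in G$.

*Step 1: choice of a ball.* After extraction, $\{1,\dots,n\}$ splits into sets $C$ and $E$ such that
$$
\varphi_{j,m}\to\varphi_j^*\quad(j\in C),\qquad\qquad
\|\varphi_{j,m}\|\to\infty,\quad \frac{\varphi_{j,m}}{\|\varphi_{j,m}\|}\to\hat\varphi_j\ne0\quad(j\in E).
$$
The zero set of each $\hat\varphi_j$ is empty or a hyperplane. Choose an open ball $\Omega_0\subset\Omega$ whose closure misses these sets. After sign changes, each $\hat\varphi_j$ is positive on $\overline{\Omega_0}$. Hence $\varphi_{j,m}\to+\infty$ uniformly on $\Omega_0$ for $j\in E$.

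*Step 2: choice of a line.* Take $v$ from Lemma 2.2 for
$$
F=\{\pm\varphi_k:1\le k\le n\}\cup\{\varphi_j^*:j\in C\}.
$$
After another extraction, $\sum_m\|u_{\theta_m}-u_\theta\|_{L^1(\Omega)}<\infty$. The function $x\mapsto\sum_m\|u_{\theta_m}(x)-u_\theta(x)\|$ is then integrable on $\Omega_0$. By Fubini's theorem, it is integrable on some chord $\{y+tv:t\in J\}$ of $\Omega_0$, where $J$ is a nonempty bounded open interval. (For $d=1$, the chord is $\Omega_0$ itself.) Consequently,
$$
f_m(t):=(u_{\theta_m}-u_\theta)(y+tv)\longrightarrow0\quad\text{in }L^1(J,\mathbb R^{d'}).
$$

*Step 3: counting.* The function $f_m$ is a network with $2n$ neurons. It satisfies the hypotheses of Proposition 3.3, with the $n$ fixed neurons of $-u_\theta$ counted among the convergent ones. Apply the proposition with $\psi(t)=\varphi_k(y+tv)$. By irreducibility and the choice of $v$, this function is nonconstant and no other $\varphi_{k'}$ restricts to $\pm\psi$. Moreover, $\varphi_j^*$ restricts to $\pm\psi$ exactly when $\varphi_j^*=\pm\varphi_k$. Hence, for each $k$,
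$$
\sum_{j\in C_k}\frac{a_{j,m}}{w_{j,m}^\top v}\longrightarrow\frac{a_k}{w_k^\top v}\neq0,
\qquad\text{where } C_k=\{j\in C:\varphi_j^*=\pm\varphi_k\}.
\tag{6}
$$

In particular, $C_1,\dots,C_n$ are nonempty. They are pairwise disjoint subsets of $\{1,\dots,n\}$, so they are singletons and $E=\emptyset$. After a permutation and sign changes, which preserve the quotients in (6), we have $C_k=\{k\}$ and $\varphi_{k,m}\to\varphi_k$. Then (6) gives $a_{k,m}\to a_k$.

It follows that $u_{\theta_m}-s_m\to u_\theta-s$ uniformly on $\Omega$. Together with the hypothesis, this gives $s_m\to s$. Thus $\theta_m\to\theta$. ∎

## 4. Proof of the manifold structure

Let $\rho:\mathbb R^N\to V$ be the realization map $\rho(\theta)=u_\theta$. We check that it is a smooth immersion on $\Theta$, and then write down a chart.

**Lemma 4.1.** *The map $\rho$ is of class $C^\infty$. For $\dot\theta=((\dot\varphi_j,\dot a_j)_j,\dot s)\in\mathbb R^N$,*
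$$
\mathrm D\rho(\theta)[\dot\theta]=\dot s+\sum_{j=1}^n\Bigl(\dot a_j\tanh\varphi_j+\frac{a_j\dot\varphi_j}{\cosh^2\varphi_j}\Bigr).
$$

*Proof.* Let $H\in C^\infty(\mathbb R^N\times\mathbb R^d,\mathbb R^{d'})$. Apply Taylor's formula in $\theta$ to $H$ and to its $x$-derivatives of order at most $\ell$. Since $\overline\Omega$ is compact, the remainders are uniform in $x\in\Omega$, and
$$
\Bigl\|H(\theta+h,\cdot)-H(\theta,\cdot)-\sum_{k=1}^N h_k\,\partial_{\theta_k}H(\theta,\cdot)\Bigr\|_V=O(\|h\|^2)\qquad\text{as }h\to0.
$$
So $\theta\mapsto H(\theta,\cdot)\in V$ is Fréchet differentiable. Its partial derivatives are maps of the same kind, so it is $C^\infty$ by induction. Now take $H(\theta,x)=u_\theta(x)$. ∎

**Lemma 4.2.** *If $\theta\in\Theta$, then $\mathrm D\rho(\theta)$ is injective.*

*Proof.* Suppose that $\mathrm D\rho(\theta)[\dot\theta]=0$. Being continuous, this function vanishes at every point of $\Omega$. Take a line through a point of $\Omega$, with the direction given by Lemma 2.2 for the functions $0$, $\pm\varphi_j$ and $\dot\varphi_j$, $1\le j\le n$. Let $\psi_j$ and $\dot\psi_j$ be the restrictions of $\varphi_j$ and $\dot\varphi_j$ to it. By the identity theorem,
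$$
\dot s+\sum_{j=1}^n\Bigl(\dot a_j\tanh\psi_j+\frac{a_j\dot\psi_j}{\cosh^2\psi_j}\Bigr)=0
\tag{7}
$$
as an identity of meromorphic functions on $\mathbb C$.

Suppose that $(\dot\psi_k,\dot a_k)\ne0$ for some $k$, and choose such a $k$ with $|\psi_k'|$ maximal. Put $\zeta=\zeta_{\psi_k}$. For $j\ne k$, either the $j$-th summand of (7) is zero, or $|\psi_j'|\le|\psi_k'|$ and $\psi_j\ne\pm\psi_k$. In the latter case the summand is holomorphic at $\zeta$, by Lemma 2.1(ii). By (7), the $k$-th summand therefore has no pole at $\zeta$.

Multiplying it by $\cosh^2\psi_k$ and evaluating at $\zeta$ gives $a_k\dot\psi_k(\zeta)=0$. Since $a_k\ne0$, Lemma 2.1(i) yields $\dot\psi_k=0$. Then $\dot a_k\tanh\psi_k$ has no pole at $\zeta$, so $\dot a_k=0$. This contradicts the choice of $k$.

Thus all $\dot a_j$ and $\dot\psi_j$ vanish. The choice of the line gives $\dot\varphi_j=0$, and (7) gives $\dot s=0$. ∎

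*Proof of Theorem 1.3.* Fix $\theta\in\Theta$. By Lemma 4.2 and the Hahn–Banach theorem, there is a bounded linear map $\Lambda:V\to\mathbb R^N$ with $\Lambda\circ\mathrm D\rho(\theta)=\mathrm{id}$. Let $K=\ker\Lambda$.

By the inverse function theorem in $\mathbb R^N$, the map $\Lambda\circ\rho$ is a diffeomorphism from an open neighborhood $U\subset\Theta$ of $\theta$ onto an open set $U'\subset\mathbb R^N$. The smooth map
$$
\gamma=\rho\circ(\Lambda\circ\rho|_U)^{-1}:U'\to V
$$
satisfies $\Lambda\gamma(\xi)=\xi$ and $\gamma(U')=\rho(U)$. Hence
$$
\Phi:\Lambda^{-1}(U')\to U'\times K,\qquad \Phi(f)=\bigl(\Lambda f,\ f-\gamma(\Lambda f)\bigr),
$$
is a diffeomorphism with inverse $(\xi,h)\mapsto\gamma(\xi)+h$, and it maps $\rho(U)$ onto $U'\times\{0\}$.

It remains to find an open neighborhood $O\subset\Lambda^{-1}(U')$ of $u_\theta$ with $O\cap\mathcal M=O\cap\rho(U)$. If there were none, some sequence $u_{\theta_m}\in\mathcal M\setminus\rho(U)$ would converge to $u_\theta$ in $V$, and hence in $L^1$. By Theorem 1.4, for large $m$ there would be $g_m\in G$ with $g_m\theta_m\in U$. Then $u_{\theta_m}=\rho(g_m\theta_m)\in\rho(U)$, a contradiction. The restriction $\Phi|_O$ is the required chart. ∎

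## 5. Conclusion

The manifold theorem of [2] follows, in its full generality, from one lemma on exponential sums and one contour integral. The saving comes from never determining what colliding or diverging neurons converge to. Accordingly, we do not recover the local description of arbitrary limits in [2, Proposition 3.7]. The count of connected components in [2, Theorem 1.8] is a separate application of the embedding, which we have not revisited.
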